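# Sharp Index Bounds in Second Order Optimality Conditions When Critical Regularity Fails

Claude

*Autonomous unpublished manuscript*

**Abstract:** The critical regularity condition requires one family of constraint gradients to keep its rank near a stationary point. We allow this rank to grow by $r\ge 1$. Our assumption is that the refined second-order necessary condition holds with finitely many multipliers, as it does at local minimizers under an error bound. We prove that, for some Lagrange multiplier, the Hessian of the Lagrangian has homological Morse index at most $r$ on the whole critical cone. We also prove that every critical direction has nonnegative curvature for a multiplier whose Hessian has at most $r-1$ negative eigenvalues on the critical subspace. Both bounds are sharp for every $r$.

**Key words:** Nonlinear programming, Second-order conditions, Critical regularity, Morse index.

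## 1 Introduction

When Lagrange multipliers are not unique, the standard second-order necessary condition lets the multiplier vary with the critical direction. To obtain information about a single multiplier, one usually assumes that some constraint gradients have constant rank. Minchenko and Leschov [21] showed that one such assumption suffices: it concerns the constraints that remain active, to first order, along the entire critical cone. We ask what is left of their theorem when this rank is not constant.

Let $f,h_1,\dots,h_p$ be $C^2$ functions on $R^m$, and let $I=\{1,\dots,s\}$, $I_0=\{s+1,\dots,p\}$. The problem (*NLP*) is to minimize $f$ over
$$C=\{y\in R^m\mid h_i(y)\le 0,\ i\in I,\quad h_i(y)=0,\ i\in I_0\}.$$
Fix $y^0\in C$ and put $I(y^0)=\{i\in I\mid h_i(y^0)=0\}$ and $L(y,\lambda)=f(y)+\langle\lambda,h(y)\rangle$. We assume throughout that the multiplier set
$$\Lambda=\{\lambda\in R^p\mid \nabla_yL(y^0,\lambda)=0,\quad \lambda_i\ge0,\ \lambda_ih_i(y^0)=0,\ i\in I\}$$
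is nonempty. The critical cone and the critical subspace are
$$D_C=\{\bar y\mid \langle\nabla f(y^0),\bar y\rangle\le0,\ \ \langle\nabla h_i(y^0),\bar y\rangle\le 0,\ i\in I(y^0),\ \ \langle\nabla h_i(y^0),\bar y\rangle=0,\ i\in I_0\},$$
$$S_C=\{\bar y\mid\langle\nabla h_i(y^0),\bar y\rangle=0,\ i\in I_0\cup I(y^0)\}=D_C\cap(-D_C).$$
For $\lambda\in\Lambda$ we write $q_\lambda(\bar y)=\langle\bar y,\nabla^2_{yy}L(y^0,\lambda)\bar y\rangle$. As in [21], let
$$I_D=\{i\in I(y^0)\mid\langle\nabla h_i(y^0),\bar y\rangle=0\ \ \forall\bar y\in D_C\},\qquad I_\#=I(y^0)\setminus I_D.$$
Every multiplier vanishes outside $I_0\cup I_D$ [21, Lemma 3].

## 2 Problem Formulation

We use the terminology of [21].

**Definition 1.** The point $y^0$ satisfies

1) the refined condition (RSONC) if each $\bar y\in D_C$ admits $\lambda\in\Lambda$ with $q_\lambda(\bar y)\ge0$;

2) the weak condition (WSONC) if $q_\lambda\ge0$ on $S_C$ for some $\lambda\in\Lambda$;

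3) the strong condition (SSONC) if $q_\lambda\ge0$ on $D_C$ for all $\lambda\in\Lambda$.

Under the Mangasarian–Fromovitz qualification (MFCQ), local minimizers satisfy RSONC [13, 17] but may violate the other two conditions [6, 7, 10]. Constant rank qualifications give SSONC [3, 22]. To compare the remaining results, we measure the failure of constant rank.

**Definition 2.** The *defect* of an index set $J$ is
$$r(J)=\limsup_{y\to y^0}\operatorname{rank}\{\nabla h_i(y),\ i\in J\}-\operatorname{rank}\{\nabla h_i(y^0),\ i\in J\}.$$
The *critical defect* is $r=r(I_0\cup I_D)$.

The critical regularity condition (CRC) is the equality $r=0$. By [21, Theorem 1], it implies SSONC at a local minimizer.

Andreani, Martínez and Schuverdt [2] conjectured that MFCQ and $r(I_0\cup I(y^0))\le1$ imply WSONC at a local minimizer. After partial results [11, 16], Mascarenhas [19] proved this. Andreani, Haeser, da Rosa and Silveira [4, Theorem 3.7] recently replaced MFCQ by the weaker constrained constant rank of the subspace component condition (C-CRSC). These results stop at defect one.

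Another line of work bounds the number of negative eigenvalues. Let $c$ be the number of active constraints, equalities included, minus the rank of their gradients at $y^0$. Arutyunov [8] proved, without a constraint qualification, that the refined condition holds with Fritz John multipliers having at most $c$ negative eigenvalues on $S_C$. See [9] for a refinement at abnormal points, and [1] for the related topology of quadratic inequalities. One always has $r\le c$. But $c$ grows with every repeated constraint, and it can be arbitrarily large under CRC.

Our goal is to find the exact bounds in terms of $r$, on the cone $D_C$ as well as on the subspace $S_C$. We assume that finitely many multipliers suffice in RSONC. For $r\ge1$ the bounds are then $r$ on the cone (Theorem 1) and $r-1$ on the subspace (Theorem 2). Theorem 3 shows that neither can be lowered.

## 3 Problem Solution

**Definition 3.** *Finite RSONC* holds at $y^0$ if there are $\lambda^1,\dots,\lambda^k\in\Lambda$ such that
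$$\max_{1\le l\le k}q_{\lambda^l}(\bar y)\ge0\qquad\forall\bar y\in D_C.\tag{1}$$

The first lemma collects known facts showing that this assumption is mild. Denote by $\psi(y)$ the largest of the numbers $0$, $h_i(y)$ for $i\in I$, and $|h_i(y)|$ for $i\in I_0$.

**Lemma 1.** A local solution $y^0$ of (*NLP*) satisfies finite RSONC in each of the following cases:

(a) $y^0$ is a local minimizer of $f+\rho\psi$ for some $\rho>0$;

(b) CRC holds;

(c) C-CRSC holds.

*Proof.* (a) Let $Z$ consist of $0$, the vectors $\rho e_i$ for $i\in I$, and the vectors $\pm\rho e_i$ for $i\in I_0$. Then $f+\rho\psi=\max_{v\in Z}L(\cdot,v)$. Hence $(y^0,f(y^0))$ locally minimizes $\tau$ subject to $L(y,v)\le\tau$, $v\in Z$. This problem satisfies MFCQ, and $(\bar y,0)$ is critical for it whenever $\bar y\in D_C$. Its RSONC gives $\lambda\in\Lambda\cap\operatorname{conv}Z$ with $q_\lambda(\bar y)\ge0$. So the vertices of the polytope $\Lambda\cap\operatorname{conv}Z$ satisfy (1).

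(b) Any single multiplier satisfies (1), by [21, Theorem 1].

(c) By [4, Theorem 3.4, Lemma 3.5, Corollary 3.9], there is a locally equivalent problem satisfying MFCQ, with the same critical cone. Moreover, each of its multipliers has a counterpart in $\Lambda$ with the same quadratic form on that cone. Take the counterparts of the vertices of its multiplier polytope. □

Case (a) holds under a local error bound $\operatorname{dist}(y,C)\le\kappa\psi(y)$. It therefore holds under the relaxed Mangasarian–Fromovitz qualification [5, 18], and in particular under MFCQ.

Eigenvalues do not describe the sign of a form on a cone, so we use the critical groups of Morse theory. Homology is taken over an arbitrary fixed field.

**Definition 4.** Let $q$ be a quadratic form, $D$ a closed convex cone, and $N=\{x\in D\mid q(x)<0\}$. The *index* of $q$ on $D$ is
$$\operatorname{ind}(q,D)=\inf\{j\ge0\mid H_j(D,N)\neq0\},\qquad\inf\varnothing=\infty.$$

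The index is $0$ exactly when $q\ge0$ on $D$. If $N\ne\varnothing$, then $H_j(D,N)\cong\tilde H_{j-1}(N)$ for $j\ge1$. Thus the index is $1$ exactly when the directions of negative curvature form a disconnected set.

**Lemma 2.** (a) If $q(x_1,x_2)=q_1(x_1)+q_2(x_2)$, then
$$\operatorname{ind}(q,D_1\times D_2)=\operatorname{ind}(q_1,D_1)+\operatorname{ind}(q_2,D_2).$$

(b) On a subspace, the index equals the number of negative eigenvalues.

(c) $\operatorname{ind}(q,D_C)\ge\operatorname{ind}(q,S_C)$.

*Proof.* (a) Let $N,N_1,N_2$ be the corresponding negative sets. Put $N'=(N_1\times D_2)\cup(D_1\times N_2)$, so that $N\subset N'$. For $t\in[0,1]$ define $F_t:N'\to N'$ by
$$F_t(x)=(\theta_1x_1,\theta_2x_2),\qquad\theta_j=1-t+t\max\{-q_j(x_j),0\}.$$
For $t>0$ we have $q(F_t(x))<(1-t)^2q(x)$. Thus $F_t(N)\subset N$ and $F_1(N')\subset N$, so the inclusion $N\subset N'$ is a homotopy equivalence. Since $N_j$ is open in $D_j$, the relative Künneth formula gives
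$$H_*(D_1\times D_2,N)\cong H_*(D_1,N_1)\otimes H_*(D_2,N_2).$$

(b) Diagonalize $q$ and apply (a). On the line, $-x^2$ has index $1$, while $0$ and $x^2$ have index $0$.

(c) Let $F\subset S_C$ be a maximal subspace on which $q$ is negative definite, and let $F'$ be its $q$-orthogonal complement in $R^m$. Then $D_C=F\oplus(D_C\cap F')$, and (a), (b) apply. □

The defect enters only through the next lemma. For defect one, arguments of this kind appear in [16, 19].

**Lemma 3.** Let $I_0\cup I_D\subset J\subset I_0\cup I(y^0)$, and let $E$ be a subspace orthogonal to all $\nabla h_i(y^0)$, $i\in J$. For any $\lambda^1,\dots,\lambda^k\in\Lambda$, the Jacobian of the map
$$E\ni x\mapsto\big(q_{\lambda^l}(x)-q_{\lambda^1}(x)\big)_{l=1}^k$$
has rank at most $r(J)$ at every point.

*Proof.* The function $g_l=\langle\lambda^l-\lambda^1,h\rangle$ is a linear combination of the $h_i$, $i\in J$, and $\nabla g_l(y^0)=0$. The $l$-th row of the Jacobian at $x$ is twice the projection onto $E$ of $a_l=\nabla^2g_l(y^0)x$.

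Suppose that $n$ rows are independent. Choose a basis $\nabla h_i(y^0)$, $i\in J'$, of the span of the gradients indexed by $J$. This basis is orthogonal to $E$, so together with the corresponding $n$ vectors $a_l$ it forms an independent family. That family is the limit, as $t\to0$, of the vectors
$$\nabla h_i(y^0+tx),\ i\in J',\qquad t^{-1}\nabla g_l(y^0+tx).$$
All of these lie in $\operatorname{span}\{\nabla h_i(y^0+tx),\ i\in J\}$. For small $t\neq0$ this span has dimension at least $|J'|+n$. Hence $n\le r(J)$. □

The main step is a minimax lemma. Its proof uses the chain-level fixed point method of Eilenberg and Montgomery [15], whose theorem Debreu [14] applied to saddle points, and nested covers as in selection theory [20]. The additional observation is that the maximizing player's response factors through a set of dimension at most $r$. For this reason only low-dimensional homology matters, however many functions there are.

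**Lemma 4.** Let $B\subset R^n$ be a convex polytope, and let $q_1,\dots,q_k$ be polynomials with $\max_lq_l\ge0$ on $B$. Suppose that the Jacobian of $Q=(q_l-q_1)_{l=1}^k$ has rank at most $r$ on $R^n$. Then for every $\bar y\in B$ and $\delta>0$ there is $q\in P=\operatorname{conv}\{q_1,\dots,q_k\}$ such that $q(\bar y)>-\delta$ and
$$H_j(B,\{x\in B\mid q(x)<0\})\ne0\quad\text{for some }j\le r.$$

*Proof.* Suppose not. For $q\in P$ put
$$G(q)=\begin{cases}\{x\in B\mid q(x)<0\},& q(\bar y)>-\delta,\\ \{\bar y\},& q(\bar y)\le-\delta.\end{cases}$$
These sets have three properties:

(i) $G(q)\neq\varnothing$, $q<0$ on $G(q)$, and $\tilde H_j(G(q))=0$ for $0\le j<r$;

(ii) each compact subset of $G(q)$ lies in $G(q')$ for all $q'\in P$ near $q$;

(iii) each compact subset of $G(q)$ lies in a compact polyhedron (a finite union of simplices) contained in $G(q)$.

Property (i) follows from our supposition, since $B$ is contractible. For (ii) when $q(\bar y)\le-\delta$, note that $q'(\bar y)<0$ implies $\bar y\in G(q')$. The other cases of (ii) and (iii) follow from continuity and openness.

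*Step 1: nested covers.* For $j=0,\dots,r$ we construct a finite family $\mathcal U_j$ of closed subsets of $P$ whose interiors in $P$ cover $P$. To each $U\in\mathcal U_j$ we attach a nonempty compact polyhedron $X_U$ such that
$$X_U\subset G(q)\qquad\forall q\in U.\tag{2}$$
For $j\ge1$, let $X'_U$ be the union of the sets $X_{U'}$ over all $U'\in\mathcal U_0\cup\dots\cup\mathcal U_{j-1}$ that meet $U$. We also require that
$$X'_U\subset X_U\quad\text{and}\quad\tilde H_{j-1}(X'_U)\to\tilde H_{j-1}(X_U)\text{ is zero}.\tag{3}$$
Members of different families are regarded as distinct.

For $j=0$, choose a point in each $G(q)$ and use (ii) and the compactness of $P$.

Let $j\ge1$ and $q\in P$. The union $X'$ of the earlier sets $X_{U'}$ with $q\in U'$ is a compact polyhedron in $G(q)$. The space $\tilde H_{j-1}(X')$ is finitely generated, and by (i) each generator bounds in $G(q)$. By (iii), some compact polyhedron $X\subset G(q)$ contains $X'$ and the bounding chains. Choose a closed neighbourhood $U$ of $q$ that satisfies (2) with $X_U=X$ and misses every earlier $U'$ not containing $q$. Then $X'_U=X'$, so (3) holds. A finite subcover gives $\mathcal U_j$.

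By (2) and compactness, there is $\eta>0$ such that, for all these sets $U$,
$$q(x)<-\eta\qquad\forall q\in U,\ x\in X_U.\tag{4}$$

*Step 2: an almost maximizing response.* The set $Y=Q(B)$ is compact and semialgebraic. Its dimension is at most $r$: otherwise some coordinate projection of $Y$ to $R^{r+1}$ would have interior points, contrary to Sard's theorem. By the triangulation theorem [12], we may identify $Y$ with a finite simplicial complex of dimension at most $r$.

Define a continuous map $\beta:Y\to P$ by
$$\beta(u)=\frac{\sum_lw_l(u)q_l}{\sum_lw_l(u)},\qquad w_l(u)=\max\{0,\ u_l-\max_iu_i+\eta\}.$$
If $x\in B$ and $w_l(Q(x))>0$, then $q_l(x)>\max_iq_i(x)-\eta\ge-\eta$. Consequently,
$$q(x)>-\eta\qquad\text{for }x\in B,\ q=\beta(Q(x)).\tag{5}$$

*Step 3: a chain map.* Subdivide $Y$ so finely that, for each $j$, every closed $j$-simplex $\sigma$ satisfies $\beta(\sigma)\subset U(\sigma)$ for some $U(\sigma)\in\mathcal U_j$. Write $X_\sigma=X_{U(\sigma)}$. If $\sigma$ is a proper face of $\sigma'$, then $U(\sigma)$ meets $U(\sigma')$, and so
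$$X_\sigma\subset X'_{U(\sigma')}\subset X_{\sigma'}.\tag{6}$$
Triangulate $B$ so that all $X_U$ are subcomplexes. Then subdivide until $Q:B\to Y$ has a simplicial approximation $\pi$ [23].

We define an augmentation-preserving map of simplicial chain complexes $\phi:C_*(Y)\to C_*(B)$, with $\phi(\sigma)$ supported in $X_\sigma$. Send a vertex $\sigma$ to any vertex of $X_\sigma$. For a $j$-simplex $\sigma$ with $1\le j\le r$, the chain $\phi(\partial\sigma)$ is a reduced cycle in $X'_{U(\sigma)}$, by (6). By (3), it is the boundary of a chain in $X_\sigma$. Take that chain as $\phi(\sigma)$.

*Step 4: a fixed simplex.* The chain map $\phi\pi_\#:C_*(B)\to C_*(B)$ preserves augmentation. Since $B$ is contractible, its Lefschetz number is $1$. By the Hopf trace formula [23], some simplex $\tau$ occurs in $\phi\pi_\#(\tau)$ with a nonzero coefficient. Hence $\tau\subset X_\sigma$, where $\sigma=\pi(\tau)$.

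Let $x$ be the barycentre of $\tau$, and let $\sigma'$ be the smallest closed simplex containing $Q(x)$. The point $\pi(x)$ lies in the relative interior of $\sigma$. It also lies in $\sigma'$, because $\pi$ approximates $Q$. Thus $\sigma$ is a face of $\sigma'$, and $x\in X_{\sigma'}$ by (6). But $q=\beta(Q(x))$ belongs to $U(\sigma')$, so (4) contradicts (5). □

On a subspace one unit can be gained. The next lemma extends Yuan's lemma [24], which is the case $k=2$. Its proof uses a penalization in the spirit of [8].

**Lemma 5.** Let $q_l(x)=\langle x,A_lx\rangle$, $l=1,\dots,k$, where the $A_l$ are self-adjoint operators on a Euclidean space $E$. Suppose that for all $x\in E$
$$\max_lq_l(x)\ge0,\qquad\dim\operatorname{span}\{(A_l-A_1)x,\ l=1,\dots,k\}\le r.$$
Then for every $\bar y\in E$ some convex combination $q$ of these forms satisfies $q(\bar y)\ge0$ and has at most $\max\{r-1,0\}$ negative eigenvalues.

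*Proof.* For $\varepsilon>0$ put
$$g_l(x)=q_l(x)+\varepsilon|x|^2-q_l(\bar y),\qquad\Phi(x)=\sum_l\exp(g_l(x)/\varepsilon).$$
Since $\max_lg_l(x)\ge\varepsilon|x|^2-\max_lq_l(\bar y)$, the function $\Phi$ attains its minimum at some $x$. Set
$$w_l=\exp(g_l(x)/\varepsilon)/\Phi(x),\qquad A=\sum_lw_lA_l,\qquad M=A+\varepsilon\,\mathrm{Id}.$$
The first- and second-order conditions for $\Phi$ give
$$Mx=0,\qquad2\langle v,Mv\rangle+\varepsilon^{-1}\sum_lw_l\langle\nabla g_l(x),v\rangle^2\ge0\quad\forall v\in E.$$
Because $Mx=0$, we have $\nabla g_l(x)=2(A_l-A)x$. The orthogonal complement $W$ of these vectors therefore has codimension at most $r$. The form of $M$ is nonnegative on $W$, and hence on $W+Rx$.

If $x=0$, then $W=E$. If $x\ne0$, then for some $l$
$$\langle\nabla g_l(x),x\rangle=2q_l(x)+2\varepsilon|x|^2>0,$$
so $x\notin W$. In both cases $M$ has at most $\max\{r-1,0\}$ negative eigenvalues.

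Finally, $\langle x,Mx\rangle=0$ yields
$$-\langle\bar y,A\bar y\rangle=\sum_lw_lg_l(x)\le\varepsilon\ln\Phi(x)\le\varepsilon\ln\Phi(\bar y)=\varepsilon(|\bar y|^2+\ln k).$$
Let $\varepsilon\to0$ along a sequence for which the weights converge. The bound on the number of negative eigenvalues passes to the limit. □

We can now state the optimality conditions.

**Theorem 1.** Let finite RSONC hold at $y^0$, and let $r$ be the critical defect. Then the set
$$\Lambda^{(r)}=\{\lambda\in\Lambda\mid\operatorname{ind}(q_\lambda,D_C)\le r\}$$
is nonempty, and
$$\sup_{\lambda\in\Lambda^{(r)}}q_\lambda(\bar y)\ge0\qquad\forall\bar y\in D_C.$$

*Proof.* The space $E=\operatorname{span}D_C$ is orthogonal to $\nabla h_i(y^0)$ for all $i\in I_0\cup I_D$. Take the multipliers in (1). Let $B$ be the intersection of $D_C$ with a cube centred at $0$ and containing $\bar y$. By Lemma 3, the hypotheses of Lemma 4 hold in $E$.

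So for every $\delta>0$ some convex combination $\lambda$ of $\lambda^1,\dots,\lambda^k$ satisfies $q_\lambda(\bar y)>-\delta$ and $H_j(B,B\cap\{q_\lambda<0\})\ne0$ for some $j\le r$. The radial deformation of $D_C$ onto $B$ preserves the sign of $q_\lambda$. Hence $\lambda\in\Lambda^{(r)}$. □

If $r=0$, Lemma 3 shows that all the forms $q_\lambda$ coincide on $D_C$, and the conclusion is exactly SSONC. If $r=1$, then for some multiplier the set of critical directions of negative curvature is either empty or disconnected.

**Theorem 2.** Let finite RSONC hold at $y^0$, and let $r$ be the critical defect. For every $\bar y\in D_C$ there is $\lambda\in\Lambda$ such that $q_\lambda(\bar y)\ge0$ and $q_\lambda$ has at most $\max\{r-1,0\}$ negative eigenvalues on $S_C+R\bar y$.

Here $r$ may be replaced by $r(J)$ for any $J$ such that $I_0\cup I_D\subset J\subset I_0\cup I(y^0)$ and $\langle\nabla h_i(y^0),\bar y\rangle=0$ for all $i\in J$.

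*Proof.* The subspace $E=S_C+R\bar y$ lies in $D_C\cup(-D_C)$, so (1) holds on $E$. It is orthogonal to the gradients indexed by $J$, and $J=I_0\cup I_D$ is always admissible. Apply Lemmas 3 and 5. □

**Corollary 1.** Let finite RSONC hold at $y^0$.

(a) If $r(J)\le1$ for some $J$ with $I_0\cup I_D\subset J\subset I_0\cup I(y^0)$, then WSONC holds.

(b) If $r\le1$ and $\dim D_C\le\dim S_C+1$, then $q_\lambda\ge0$ on $D_C$ for some $\lambda\in\Lambda$.

*Proof.* In Theorem 2, take $\bar y=0$ for (a). For (b), take $\bar y\in D_C$ with $D_C\subset S_C+R\bar y$. □

By Lemma 1, the choice $J=I_0\cup I(y^0)$ in (a) contains the WSONC theorems of [4, 19]. The critical defect can be much smaller than the defect used there. To see this, add to any problem new variables $w,\xi_1,\dots,\xi_n$, equal to zero at the reference point, and the constraints $-w\le0$ and $\xi_j^2-w\le0$. These constraints belong to $I_\#$. They leave $r$ unchanged, while both $r(I_0\cup I(y^0))$ and $c$ grow by $n$.

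There is also a version for the sufficient condition, which needs no constraint qualification.

**Corollary 2.** Suppose that each nonzero $\bar y\in D_C$ admits $\lambda\in\Lambda$ with $q_\lambda(\bar y)>0$. Then this $\lambda$ can be chosen so that $q_\lambda$ has at most $\max\{r-1,0\}$ nonpositive eigenvalues on $S_C+R\bar y$.

*Proof.* By compactness of the unit sphere, finitely many multipliers satisfy $\max_lq_{\lambda^l}\ge\varepsilon|\cdot|^2$ on $D_C$ for some $\varepsilon>0$. Apply Lemma 5 to the forms $q_{\lambda^l}-\varepsilon|\cdot|^2$ on $S_C+R\bar y$. Its rank hypothesis holds by Lemma 3. □

The next theorem extends to every defect the phenomenon seen in the counterexamples of [6, 7, 10].

**Theorem 3.** There are problems with quadratic data and a strict minimizer satisfying MFCQ, with critical defect $r$, such that

(a) for any given $r\ge1$, every multiplier satisfies $\operatorname{ind}(q_\lambda,D_C)\ge r$;

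(b) for any given $r\ge2$, every $q_\lambda$ has at least $r-1$ negative eigenvalues on $S_C$.

*Proof.* (a) In the variables $(u_j,v_j,z_j)$, $j=1,\dots,r$, minimize
$$\sum_{j=1}^r(z_j+4u_jv_j-u_j^2-v_j^2)\quad\text{subject to}\quad\pm2(u_j^2-v_j^2)-z_j\le0,\quad u_j\ge0,\quad v_j\ge0.$$
For $u,v\ge0$ we have $2|u^2-v^2|+4uv-u^2-v^2\ge u^2+v^2$. So the origin is a strict minimizer. MFCQ holds with the direction $(1,\dots,1)$.

Here $D_C=\{z=0,\ u\ge0,\ v\ge0\}$, and $I_D$ consists of the $2r$ quadratic constraints. Their gradients have rank $r$ at the origin and rank $2r$ wherever all $(u_j,v_j)\neq0$. Thus the critical defect is $r$.

The forms of the multipliers are
$$q_\lambda=2\sum_{j=1}^r\big[(t_j-1)u_j^2+4u_jv_j-(t_j+1)v_j^2\big],\qquad t_j\in[-2,2].$$
In each bracket the coefficients of the two squares add up to $-2$. Each bracket is therefore negative somewhere on its quadrant and has index at least $1$ there. Lemma 2(a) gives $\operatorname{ind}(q_\lambda,D_C)\ge r$.

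(b) Choose finitely many unit vectors $a_i\in R^r$ with $\max_i\langle a_i,x\rangle^2\ge\frac34|x|^2$ for all $x$. Minimize $z$ subject to
$$\tfrac32\langle a_i,x\rangle^2-|x|^2-z\le0\qquad\text{for all }i.$$
Feasibility implies $z\ge|x|^2/8$, so the origin is a strict minimizer. MFCQ holds, $\Lambda$ is the unit simplex, and $D_C=S_C=R^r\times\{0\}$.

On $S_C$ the matrix of $q_\lambda$ is $3X-2\,\mathrm{Id}$, where $X=\sum_i\lambda_ia_ia_i^T$ is positive semidefinite with trace $1$. At most one eigenvalue of $X$ exceeds $1/2$. Hence $q_\lambda$ has at least $r-1$ negative eigenvalues.

The gradients lie in $R^{r+1}$ and have rank $1$ at the origin, so the critical defect is at most $r$. By Theorem 2 it cannot be smaller. □

**Remark 1.** Take $r=1$ in example (a). The index is $1$ for $|t_1|<1$. It is infinite for $|t_1|\ge1$, since the negative set is then a nonempty convex sector. Thus the bound of Theorem 1 need not hold for every multiplier. The direction $\bar y=(1,0,0)$ shows that the supremum need not be attained.

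**Remark 2.** Finite RSONC cannot be replaced by RSONC. Minimize $\langle x,z\rangle$ over $(x,z)\in R^n\times R^n$ subject to $|x|^2=0$. The origin is a minimizer with $\Lambda=R$ and $r=1$, and RSONC holds there. Yet every form $q_\lambda=2\langle x,z\rangle+2\lambda|x|^2$ has $n$ negative eigenvalues on $D_C=S_C=R^{2n}$.

## 4 Conclusions

Critical regularity is the case $r=0$ of a scale of conditions measured by the critical defect. At points satisfying finite RSONC, a defect $r\ge1$ still gives a multiplier of index at most $r$ on the critical cone. It also allows the refined condition to be restricted to multipliers with at most $r-1$ negative eigenvalues on the critical subspace. Both bounds are sharp, neither depends on the number of constraints, and neither requires a rank assumption on the constraints in $I_\#$.
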